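# OPTIMAL AND FAST DETECTION OF CLUSTERS IN GROWING DIMENSION: THE EXACT BOUNDARY AND A LATTICE BARRIER

Claude

*Autonomous unpublished manuscript*

A cluster is an axis-parallel box in $\mathbf R^d$ on which the success probability of $N$ Bernoulli labels is raised from $q$ to $p$. In fixed dimension it can be detected optimally in almost linear time. We study how far this extends when $d$ grows with $N$, for designs with weakly dependent marginals and $q$ bounded away from 0 and 1. For boxes of content $s\to0$ that constrain $k$ coordinates, the minimax boundary is $NsK(p,q)=\log(1/s)+2k\log\log(1/s)+k\log(d/k)$, provided the right side is at most a small power of $1/s$. Here $K$ is the Kullback–Leibler divergence.

Now let $s=N^{-\beta}$. If $d=o(\log N)$, a scan that runs in almost linear time comes within a factor $N^\gamma$ of the boundary for every $\gamma>0$. If $\log N\ll d=N^{o(1)}$, every polynomial-time test loses a power of $N$, even under the uniform design, assuming that a worst-case lattice problem requires exponential quantum time. In these dimensions, scanning the marginals succeeds with about $s^{-2}(p-q)^{-2}$ observations. Under the same assumption, the exponent 2 of $1/s$ is the best possible for polynomial-time tests in the limit $\beta\to0$.

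## 1. Introduction and overview of results

Scan statistics search for a region in which the rate of some event is elevated; see Kulldorff (1997). The regions need not be geographic. In flow cytometry each cell yields many measurements, and a region is described by thresholds on individual measurements. It is thus an axis-parallel box, in a dimension that can easily exceed the logarithm of the sample size.

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,N$. The location $X_i\in\mathbf R^d$ has distribution $F$. Given $X_i$, the label $Y_i$ is Bernoulli with parameter $p$ if $X_i\in R$ and $q$ otherwise. We test $H_0:p=q$ against the alternative that $p>q$ for some unknown box $R$. A coordinate is *active* if the corresponding side of $R$ has marginal probability less than one. We write
$$s=F(R),\qquad L=\log\frac1s,\qquad \delta=p-q,\qquad K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
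All parameters may vary with $N$, subject to the following condition for a fixed $c_0\in(0,1/2]$.

**(A)** The marginals of $F$ are continuous, $F$ has a density with values in $[c_0,1/c_0]$ with respect to their product, and $c_0\le q\le1-c_0$.

Under (A) we have $2\delta^2\le K(p,q)\le2\delta^2/c_0$.

Walther (2010) showed for $d=2$ that one scan statistic can be both optimal and computable in almost linear time. For small rectangles and small $\delta$ his boundary is $NsK(p,q)=L$, which is also the boundary for intervals on the line. Related sharp results in any fixed dimension are given by Arias-Castro, Donoho and Huo (2005), Sharpnack and Arias-Castro (2016), König, Munk and Werner (2020) and Datta and Sen (2021). Together they suggest that scanning with boxes escapes the curse of dimensionality, statistically as well as computationally.

This paper locates the dimensions at which these two properties fail. For this overview, let $s=N^{-\beta}$ with $0<\beta<1$, let $d=N^{o(1)}$, and allow all coordinates to be active.

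- The boundary is $NsK(p,q)=L+2d\log L$. It is free of the dimension exactly when $d=o(\log N/\log\log N)$, and in that case it is attained in time $N^{1+o(1)}$.
- If $d=O(\log N)$, then for every $\gamma>0$ a polynomial-time scan detects clusters with $Ns\delta^2\ge N^\gamma$. The time is $N^{1+o(1)}$ if $d=o(\log N)$.
- If $d/\log N\to\infty$, however slowly, then a polynomial-time test with this property for small $\gamma$ would give subexponential quantum algorithms for finding short vectors in arbitrary lattices.
- Scanning the $d$ marginals succeeds for $\gamma>\beta$. For every $\vartheta<1$, the lattice barrier extends to $\gamma=\vartheta\beta$ once $\beta$ is small enough.

The last statement is a counterpart to Walther's result on marginal effects. In low dimension, scanning with all boxes costs essentially no more than scanning the marginals. Above dimension $\log N$, if the lattice problem is hard and $\beta$ is small, no fast method does much better than scanning the marginals.

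Computational lower bounds for detection are often derived from an average-case conjecture such as planted clique; see Berthet and Rigollet (2013) and Ma and Wu (2015). For boxes, Backurs, Dikkala and Tzamos (2016) give conditional lower bounds for exact maximization over adversarial point sets, which leave open the existence of good tests for random data. Lattice problems have been used to show hardness for Gaussian mixtures [Bruna et al. (2021)], tensor completion [Bangachev et al. (2024)] and decision trees [Vardi (2026)]. Our problem has the particular difficulty that it becomes easy with polynomially more observations, so a reduction has to track the sample size precisely. We are not aware of an earlier computational barrier for detecting a box under the uniform design.

Section 2 defines the scan, Section 3 gives the boundary, and Section 4 treats computation. Proofs are in Section 5.

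## 2. The blocked scan statistic

We need an approximating set of boxes whose cardinality has the right dependence on the dimension.

**THEOREM 1.** *For $\ell\ge1$, $1\le k\le d$ and $0<\eta\le1/20$ there is a set $\mathcal B(\ell,k,\eta)$ of boxes in $[0,1]^d$ with the following properties.*

1. *Let $R\subset[0,1]^d$ be a closed box of volume at least $e^{-\ell}$, with at most $k$ sides different from $[0,1]$. Then $R$ contains a member of $\mathcal B(\ell,k,\eta)$ in which each of these sides retains at least a fraction $e^{-2\eta}$ of its length and all other sides equal $[0,1]$.*
2. *The cardinality of $\mathcal B(\ell,k,\eta)$ is at most*
$$M(\ell,k,\eta):=\binom dk e^{\ell+2k\eta}\Big(\frac{e\ell}{2k\eta}+2e\Big)^{2k}.$$

Since $F$ is unknown, we apply these windows to the ranks. If $X_i$ has rank $r_{ij}$ in coordinate $j$, represent it by the open cell $\prod_j((r_{ij}-1)/N,\,r_{ij}/N)$. A location *belongs* to a window $B$ if its cell meets $B$. Let $n_B$ be the number of such locations, $\hat p_B$ the mean of their labels, and $\bar p$ the mean of all labels. Put
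$$T(B)=n_BK(\hat p_B,\bar p)\quad\text{if } n_B>0\text{ and }\hat p_B>\bar p,$$
and $T(B)=0$ otherwise. Under $H_0$, conditionally on the locations and on $\bar p$, we have $\mathbb P(T(B)\ge x)\le e^{-x}$ by Hoeffding [(1963), Theorem 1 and Section 6].

As in Walther (2010), windows are grouped into blocks with separate critical values. We calibrate by a weighted union bound, as do Walther and Perry (2022). The blocks are the sets $\mathcal B(\ell,k,\eta)$ for integers $3\le\ell\le\log N$ and $1\le k\le d$. A window in block $(\ell,k)$ is *significant* if
$$T(B)>\log M(\ell,k,\eta)+\log\frac{\ell^2k(k+1)}{\alpha}.\tag{1}$$
The test that rejects when some window is significant has finite sample level $\alpha$. We keep $\alpha\in(0,1)$ fixed. The *fine scan* uses $\eta=1/(20k\sqrt{\log\ell})$ in block $(\ell,k)$. A *coarse scan* uses one fixed $\eta$ in all blocks.

## 3. Optimality

Define
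$$H=L+2k\log L+k\log(d/k).$$

**THEOREM 2.** *Assume* (A), *$s\to0$, $1\le k\le d$ and $H\le s^{-1/2048}$. Fix $\varepsilon\in(0,1)$.*

(a) *If $R$ has at most $k$ active coordinates and $NsK(p,q)\ge(1+\varepsilon)H$, then with probability tending to one the fine scan finds a significant window all of whose locations lie in $R$.*

(b) *Let $F$ be uniform on $[0,1]^d$ and $NsK(p,q)\le(1-\varepsilon)H$. Every sequence of tests $\phi_N$ with asymptotic level $\alpha$ satisfies*
$$\limsup_N\ \inf_R\ \mathbb P_R(\phi_N\text{ rejects})\le\alpha,$$
*where $R$ ranges over the boxes of volume $s$ with at most $k$ active coordinates. The tests may depend on $s,k,p$ and $q$.*

The terms $L$ and $k\log(d/k)$ pay for the unknown position and the unknown active coordinates. The middle term can be understood as follows. Moving each of the $2k$ faces by a fraction $1/k$ of the side length changes a constant fraction of the box. If the logarithmic volume $-L$ is shared among $k$ sides, each face has a range of order $L/k$, and hence about $L$ distinguishable positions. This gives about $L^{2k}$ boxes, a factor that is negligible only when $k=o(L/\log L)$.

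The fine scan adapts to $k$. In particular, an effect on a single marginal is detected at the univariate boundary as long as $\log d=o(L)$.

## 4. Algorithms and their limits

Fix $0<\beta<1$ and $0<\gamma<1-\beta$, and consider alternatives with
$$s=N^{-\beta},\qquad Ns\delta^2\ge N^\gamma.\tag{2}$$
If $d=N^{o(1)}$, the fine scan detects all of them by Theorem 2. Besides the scans of Section 2 we use the *marginal scan*, which rejects if
$$\max_{j\le d}\ \max_{\text{intervals }I}\ \sum_{i:X_{ij}\in I}(Y_i-\bar p)>\sqrt{\tfrac N2\log(dN^2/\alpha)}.$$

**THEOREM 3.** (a) *The fine scan runs in time $N(d\log N)^{O(d)}$. This is $N^{1+o(1)}$ if $d=o(\log N/\log\log N)$.*

(b) *Assume* (A) *and* (2). *If $d=o(\log N)$, the coarse scan with $\eta=1/20$ has asymptotic power one and runs in time $N^{1+o(1)}$. If $d=O(\log N)$, a coarse scan with a small enough fixed $\eta$ has asymptotic power one and runs in polynomial time.*

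(c) *The marginal scan has level $\alpha$ and runs in time $O(dN\log N)$. Under* (A) *and* (2) *it has asymptotic power one if $d=N^{o(1)}$ and $\gamma>\beta$.*

For the converse it suffices to consider the simplest design. We say that a randomized algorithm *solves problem* (2) *up to dimension* $d_N$ if the following holds for all large $N$ and all $d\le d_N$. When $F$ is uniform on $[0,1]^d$ and $q=1/2$, the algorithm rejects with probability at most $1/3$ under $H_0$, and with probability at least $2/3$ under every alternative satisfying (2). It accesses the data through their binary digits, and polynomial time means polynomial in $Nd$.

For a lattice $\mathcal L\subset\mathbf Z^n$ of rank $n$, let $\lambda_n$ be the smallest number such that $\mathcal L$ contains $n$ linearly independent vectors of length at most $\lambda_n$. By SIVP we mean the following approximate shortest independent vectors problem: given a basis of an arbitrary such lattice, find $n$ linearly independent lattice vectors of length at most $n^{3/2}\lambda_n$. Algorithms must succeed with probability at least $2/3$. Running times for SIVP omit factors polynomial in the length of the input.

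**THEOREM 4.** *Let $0<\gamma<\beta<1$ satisfy*
$$45\,\gamma\log\frac{14\beta}{\beta-\gamma}\le1-\beta.\tag{3}$$
*Suppose that a polynomial-time algorithm solves problem* (2) *up to dimension $d_N\le N$. Then there are a constant $C$ and a quantum algorithm that, given a sufficiently large $N$, solves SIVP in time $N^C$ in every dimension $n=\kappa\log N$ with*
$$\kappa\ge C,\qquad \kappa^{C\kappa}\log N\le d_N.$$

**COROLLARY 1.** *Under the hypotheses of Theorem 4, SIVP can be solved in quantum time*

1. *$2^{cn}$ for every $c>0$, if $d_N/\log N\to\infty$;*
2. *$2^{O(n\log\log n/\log n)}$, if $d_N\ge(\log N)^{1+c}$ for some $c>0$;*
3. *$2^{O(\sqrt{n\log n})}$, if $d_N\ge N^c$ for some $c>0$.*

These implications are unconditional. As far as we know, all available algorithms for SIVP take exponential time; see Gao, Han and Hu (2026) for recent work. An exponential lower bound is a strong hypothesis, and parts 2 and 3 show what follows from weaker ones.

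Suppose, then, that SIVP requires quantum time $2^{\Omega(n)}$. For every $\beta$, condition (3) holds for all small $\gamma$. So polynomial-time tests reach every $\gamma>0$ when $d=O(\log N)$, and they fail to do so when $d/\log N\to\infty$.

Moreover, for any $\vartheta<1$, condition (3) holds with $\gamma=\vartheta\beta$ for all small $\beta$. For $\log N\ll d=N^{o(1)}$ this determines the cost of computation in terms of sample size. Up to arbitrarily small powers of $N$, the fine scan needs $s^{-1}\delta^{-2}$ observations and the marginal scan needs $s^{-2}\delta^{-2}$. No exponent of $1/s$ smaller than 2 can be achieved in polynomial time for all $\beta$. We do not prove that the exponent is exactly 2 for a fixed $\beta$.

*The idea of the reduction.* A lattice supplies noisy linear equations modulo a prime in an unknown vector $\theta$. We associate a box $R_\theta$ with each $\theta$ and expand its indicator as a Fourier series in $\theta$. A single equation is enough to simulate one randomly chosen term of this series. Since the test does not see which term was chosen, it sees their sum.

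Terms of low degree cannot be simulated, and they include the terms that the marginal scan detects. We omit them. Their squared norm is about $s^2$, compared with $s$ for the whole indicator. The omission is therefore statistically invisible until $N\delta^2$ approaches $s^{-2}$.

The passage from parities to conjunctions goes back to Feige (2002). Encoding dense equations as sparse ones is due to Jain, Lin and Saha (2024) and Bangachev et al. (2024), and the link with lattices is the iteration of Regev (2009). The usual modulus is polynomial in $n$, which would require a much larger $d$ in our construction. To reach dimension $\log N$ we run Regev's iteration with a modulus of order $\sqrt\kappa$ and accept equations with exponentially small bias. Like Kirchner and Fouque (2015), we describe the noise through its first Fourier coefficient.

*Between the two critical dimensions.* For $\log N/\log\log N\ll d=O(\log N)$, the results above leave open whether the boundary itself can be attained in polynomial time. We can exclude this in a restricted model. A statistical query algorithm adaptively requests expectations of bounded functions $\varphi(X,Y)$. It must work whenever the answers are accurate to one standard error, $\sqrt{\operatorname{Var}\varphi/N}$; compare Feldman et al. (2017).

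**PROPOSITION 1.** *Let $F$ be uniform, $q=1/2$ and $s=N^{-\beta}$, and let $d$ and $Ns\delta^2$ be at most $(\log N)^C$ for some constant $C$. A statistical query algorithm that detects all boxes of volume $s$ with at most $k$ active coordinates, with error probabilities at most $1/3$, needs $\exp((1-o(1))H)$ queries.*

This matches the number of windows in the relevant block of the fine scan. For $k=d\gg\log N/\log\log N$ it is superpolynomial.

## 5. Proofs

**PROOF OF THEOREM 1.** For an integer $t\ge0$, the intervals of level $t$ are those intervals $e^{-t\eta}[i\eta,i\eta+1]$, $i=0,1,\dots$, that lie in $[0,1]$. Their number is at most
$$1+(e^{t\eta}-1)/\eta\le(1+t)e^{t\eta}.$$
Put $m=\lfloor\ell/\eta+2k\rfloor$. A *shape* is a vector of levels $(t_1,\dots,t_d)$ with at most $k$ nonzero entries, $\max t_j\le\ell/\eta+2$ and $\sum t_j\le m$. Let $\mathcal B(\ell,k,\eta)$ consist of all products of intervals whose levels form a shape.

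For a side of length $w<1$, take $t=\lceil\eta^{-1}\log(1/w)\rceil+1$. The intervals of this level have a length $w'\in[we^{-2\eta},we^{-\eta}]$, and their left endpoints have spacing $\eta w'$. Since $w\ge(1+\eta)w'$, one of them lies in the given side. Use level 0 for the remaining sides. These levels form a shape, which proves part 1.

The product $\prod(1+t_j)$ counts the ways of splitting each $t_j$ into two nonnegative integers. Hence the cardinality is at most $\binom dke^{\eta m}\binom{m+2k}{2k}\le M(\ell,k,\eta)$. $\square$

The scans depend on the locations only through their ranks, so in analyzing them we may assume uniform marginals. Put $\ell=\lceil\log(2/(c_0s))\rceil$, and let $\eta$ be the resolution used in block $(\ell,k)$. Let $R_-$ be obtained from $R$ by removing a fraction $8\eta$ from each end of each active side.

**LEMMA 1.** *Assume* (A), *and let $R$ have at most $k\le1/s$ active coordinates. Suppose that $s\to0$ and that $Ns/k$, $Ns\eta$ and $NF(R_-)\delta^2$ tend to infinity. With probability tending to one, block $(\ell,k)$ contains a window $B$ whose locations all lie in $R$ and for which*
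$$T(B)\ge(1-o(1))NF(R_-)K(p,q).$$

**PROOF.** Since $Ns\to\infty$, we have $3\le\ell\le\log N$ eventually. Let $I_j$ be the active sides, $w_j$ their lengths, and $n_j=\#\{i:X_{ij}\in I_j\}$. The volume $v=\prod w_j$ lies in $[c_0s,s/c_0]$, and $\sum(1/w_j-1)\le1/v$. By Cauchy–Schwarz,
$$\mathbb E\sum_j\Big|\frac{n_j}{Nw_j}-1\Big|\le\sqrt{\frac k{Nv}}\to0.$$
Replace each $I_j$ by the closure of the union of the rank intervals of its $n_j$ observations. With probability tending to one, the resulting box has volume $\prod(n_j/N)\ge v/2\ge e^{-\ell}$. Let $B$ be its approximation from Theorem 1. Every location belonging to $B$ lies in $R$. In coordinate $j$, at most $2\eta n_j$ of the $n_j$ observations are excluded at either end.

Each of the two pieces removed from $I_j$ in forming $R_-$ has expected count $8\eta Nw_j$. By Chebyshev's inequality, outside an event of probability $2/(\eta Nw_j)$, both counts exceed $4\eta Nw_j$ and $n_j\le2Nw_j$. These probabilities sum to $o(1)$, because $\sum1/w_j\le k+1/v\le2/(c_0s)$. So with probability tending to one, all locations in $R_-$ belong to $B$, and $n_B\ge(1-o(1))NF(R_-)$.

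The window $B$ is determined by the locations. Given these, $n_B\hat p_B$ is binomial with parameter $p$, so $\hat p_B-p=o_P(\delta)$. Also $\bar p-q=s\delta+O_P(N^{-1/2})=o_P(\delta)$. The ratio $K(x,y)/(x-y)^2$ extends to a positive continuous function on $[0,1]\times(0,1)$. Therefore $K(\hat p_B,\bar p)/K(p,q)\to1$ in probability, and $\hat p_B>\bar p$ with probability tending to one. $\square$

**PROOF OF THEOREM 2(a).** For the fine scan, $F(R\setminus R_-)\le16k\eta s/c_0^2=o(s)$. Since $K(p,q)\le\log(1/c_0)$, we have $Ns\ge2k\log L/\log(1/c_0)$. Also $k\le H\le1/s$. Thus Lemma 1 applies and gives $T(B)\ge(1+\varepsilon-o(1))H$. The critical value in (1) is at most
$$k\log(ed/k)+\ell+2k\log\big(10e\ell\sqrt{\log\ell}+2e\big)+O(\log(k\ell))=(1+o(1))H.\qquad\square$$

**PROOF OF THEOREM 2(b).** We use a truncated second moment, as in Butucea and Ingster (2013). The main task is to construct a prior with small overlaps. All inequalities below are for large $N$. Put
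$$g=\lfloor d/k\rfloor,\quad L'=\min\Big(\frac L{16},\frac H{\log L}\Big),\quad\lambda=\frac{L'}k,\quad\lambda_*=\frac{\min(\lambda,1)}4,\quad w_0=se^{2L'}.$$
Then $L/\log L\le L'=o(H)$ and $\log H\le L'/128$.

Fix $k$ disjoint groups of $g$ coordinates, and choose one active coordinate uniformly from each group. For groups $j=2,\dots,k$, let the side be
$$I_j=e^{-\lambda}[\lambda_*U_{j1},\,1-\lambda_*U_{j2}],$$
with independent uniform variables $U_{j1},U_{j2}$ on $[0,1]$. Its length lies in $[e^{-2\lambda},e^{-\lambda}]$. In group 1, take the side of length $s/\prod_{j\ge2}|I_j|\le w_0$ with left endpoint $iw_0$, where $i$ is uniform on $\{0,\dots,\lfloor1/w_0\rfloor-1\}$. The resulting box has volume $s$.

For two independent boxes $R,R'$ from this prior, let $V=F(R\cap R')/s$. Then $V=\prod_jV_j$, where $V_j=|I_j\cap I_j'|/\sqrt{|I_j||I_j'|}$ if the two boxes choose the same coordinate in group $j$, and $V_j=\sqrt{|I_j||I_j'|}$ otherwise.

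We have $V_1\le w_0$ unless the coordinate and the index $i$ both agree. That event has probability at most $2w_0/g$ and is independent of the other groups. For $j\ge2$, different coordinates give $V_j\le e^{-\lambda}$. For equal coordinates,
$$\frac{|I_j\cap I_j'|}{|I_j|}\le\exp\big(-\lambda_*(U'_{j1}-U_{j1})_+-\lambda_*(U'_{j2}-U_{j2})_+\big).$$
Combining this with the symmetric bound gives $V_j\le\exp(-\lambda_*(|U_{j1}-U'_{j1}|+|U_{j2}-U'_{j2}|)/2)$. Hence, for $t>0$,
$$\mathbb E(V_j^t\mid R)\le\psi(t):=e^{-t\lambda}+g^{-1}\min\{1,16/(t\lambda_*)^2\}.$$
For $x\ge w_0$, Markov's inequality yields
$$\mathbb P(V>x\mid R)\le(2w_0/g)\,x^{-t}\psi(t)^{k-1}.\tag{4}$$

First take $t=H/\log^2L$. Then $t\lambda\ge H/k\ge\log(gL^2)$ and $t\lambda_*\ge L/(4\log^3L)$. So $\psi(t)\le257\log^6L/(gL^2)$. For each fixed $C>0$, (4) gives
$$\mathbb P(V>L^{-C}\mid R)\le\exp(-(1-o(1))H),\tag{5}$$
uniformly in $R$.

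Next take $x=H^{-2}$ and $t=(32+\log g)/\lambda$, so that $x^{-t}\le(eg)^{k/2}$. If $\lambda\le1$, then $t\lambda_*\ge8$ and $\psi(t)\le1/(eg)$. If $\lambda>1$, then $\psi(t)\le e/g$ and $k<L'$. In both cases $\psi(t)^{k-1}\le e^{2L'}(eg)^{1-k}$. Since $H\le L+3k\log L\,\log(eg)$, we obtain
$$\mathbb P(V>H^{-2})\le2e\cdot e^{-3L/4}(eg)^{-k/2}\le\exp\Big(-\frac H{6\log L}\Big).\tag{6}$$

Let $\Lambda_R$ be the likelihood ratio of $\mathbb P_R$ to the null distribution with success probability $q$. Put $\chi=\delta^2/(q(1-q))\le K(p,q)/c_0$. Then
$$\mathbb E_0\Lambda_R\Lambda_{R'}=(1+\chi sV)^N\le e^{HV/c_0}.$$
Under $\mathbb P_R$, the variable $\log\Lambda_R$ has mean $NsK(p,q)$. Its variance is at most $Ns\chi\le H/c_0$, because $y\log^2y\le(y-1)^2$. Thus $\tilde\Lambda_R=\Lambda_R1\{\log\Lambda_R\le(1-\varepsilon/2)H\}$ satisfies $\mathbb E_0\tilde\Lambda_R\to1$ uniformly in $R$.

Let $\Lambda$ and $\tilde\Lambda$ be the averages of $\Lambda_R$ and $\tilde\Lambda_R$ over the prior. By (5) and (6),
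$$\mathbb E_0\tilde\Lambda^2\le e^{1/(c_0H)}+\mathbb P(V>H^{-2})e^{H/(c_0L)}+\mathbb P(V>1/L)e^{(1-\varepsilon/2)H}\to1.$$
So $\tilde\Lambda\to1$ in mean square. As $\Lambda\ge\tilde\Lambda$ and $\mathbb E_0\Lambda=1$, it follows that $\mathbb E_0|\Lambda-1|\to0$. The average power of $\phi_N$ is therefore at most $\alpha+o(1)$. $\square$

**PROOF OF THEOREM 3.** Block $(\ell,k)$ has at most $\binom dk(e\ell/(k\eta)+3e)^k$ shapes. Every side has length at least $e^{-\ell-2\eta}\ge1/(2N)$, so a rank interval meets at most $4/\eta$ intervals of a given level. A location therefore belongs to at most $(4/\eta)^k$ windows of each shape, and their indices can be computed from its ranks. Listing and sorting these incidences gives $T(B)$ for all windows with $n_B>0$.

Since $(1+x/k)^k$ increases in $k$, the total time is at most
$$N(\log N)^{O(1)}\Big[\frac C{\eta^2}\Big(1+\frac{\log N}d\Big)\Big]^d,$$
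where $\eta$ is the smallest resolution used and $C$ is universal. This proves the time bounds in (a) and (b).

For the power in (b), choose $\eta$ so that eventually $(1-16\eta)^d\ge N^{-\gamma/2}$. If $d=o(\log N)$, then $\eta=1/20$ will do. Now $F(R_-)\ge c_0^2N^{-\gamma/2}s$, and Lemma 1 with $k=d$ gives $T(B)\ge c_0^2N^{\gamma/2}$ with probability tending to one. The critical value is $O(\log N)$.

For (c), the level follows from Hoeffding's inequality and a union bound over at most $dN^2$ sets. After sorting, the maximum over intervals takes linear time in each coordinate. Since $\sum_j(1-w_j)\ge1-s\ge1/2$, some side $I_j$ has $1-w_j\ge1/(2d)$. The sum for this side equals $N\delta s(1-w_j)+O_P(\sqrt N)$. Its first term is at least $\sqrt N\,N^{(\gamma-\beta)/2}/(2d)$, which dominates the critical value. $\square$

**PROOF OF PROPOSITION 1.** We follow the correlation argument of Feldman et al. (2017), with the prior from Theorem 2(b). For a query $\varphi$, put $f=\varphi(\cdot,1)-\varphi(\cdot,0)$. The expectations of $\varphi$ under $\mathbb P_R$ and $\mathbb P_0$ differ by $\delta\int_Rf$. Since $\delta\to0$, its variance is eventually at least $\frac3{16}\|f\|_2^2$. With $x=L^{-C-1}$, the null expectation is thus a permitted answer unless $(\int_Rf)^2>2xs\|f\|_2^2$.

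Let $\mathcal A$ be the set of such $R$, and $\pi$ its prior probability. Apply Cauchy–Schwarz to $f$ and the prior average of $1_{\mathcal A}(R)\operatorname{sign}(\int_Rf)1_R$. This gives
$$2x\pi^2\le\mathbb E\,[V1_{\mathcal A}(R)1_{\mathcal A}(R')]\le x\pi^2+\pi\sup_R\mathbb P(V>x\mid R).$$
By (5), $\pi\le\exp(-(1-o(1))H)$.

Answer every query with its null expectation whenever this is permitted. Fix the coins of the algorithm and take a union bound over the queries that it makes under $H_0$. With $M$ queries, the runs under $H_0$ and under a random $R$ differ with probability at most $M\exp(-(1-o(1))H)$. This probability must be at least $1/3$. $\square$

**PROOF OF THEOREM 4.** We fix the parameters, convert equations into labeled locations, obtain equations from a lattice, and then run Regev's iteration. Computations with real numbers are carried out to polynomially many digits, which changes the distribution of the digits read by the test by a negligible amount. The conditions on $\kappa$ imply $C\log N\le n\le\log^2N$.

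*Step 1: Parameters.* Put
$$\varepsilon=\frac{\beta-\gamma}{14\beta},\qquad L_0=\frac{\gamma\log N}{1-7\varepsilon},\qquad\delta_0=N^{-(1-\beta-\gamma)/2},\qquad\tau=\varepsilon^{10L_0}.$$
Thus $\delta_0$ is the smallest $\delta$ allowed by (2). Since $1-7\varepsilon\ge\max(1/2,\gamma/\beta)$, we have $L_0\le\min(2\gamma,\beta)\log N$. Together with (3), this gives
$$s_0:=se^{L_0}\le1,\qquad Ns\delta_0^2=e^{(1-7\varepsilon)L_0},\qquad\delta_0\le\varepsilon^{11L_0}.\tag{7}$$
Let $Q$ be the smallest prime with $Q\ge1/\varepsilon$ and $Q^2\ge2\pi n/(\varepsilon L_0)$. Put
$$\omega=e^{2\pi\mathrm i/Q},\qquad h=\lfloor\varepsilon L_0\rfloor,\qquad m=\lceil3n/(\varepsilon h)\rceil,\qquad d_0=hQ^{m+1}.$$
Then $14\le Q=O(\sqrt\kappa)$ and $m=O(\kappa)$, with constants depending only on $\beta$ and $\gamma$. For large $C$ it follows that $d_0+1\le\kappa^{C\kappa}\log N\le d_N$.

Choose independent uniform matrices $G_1,\dots,G_h\in\mathbf Z_Q^{n\times m}$. An $n$-row uniform matrix with at least $3n$ columns has rank less than $n$ with probability at most $Q^{-2n}$. So, outside an event of probability $2^hQ^{-2n}=o(1)$,
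$$\text{the columns of }(G_b)_{b\in S}\text{ span }\mathbf Z_Q^n\text{ whenever }\#S\ge\varepsilon h.\tag{8}$$
We keep these matrices fixed and assume (8).

*Step 2: From equations to labeled locations.* Let $\theta\in\mathbf Z_Q^n$ and $\rho\in[0,1]$. A random pair $(a,z)$, with $a\in\mathbf Z_Q^n$ and $z$ on the complex unit circle, is a *$(\theta,\rho)$-equation* if for every $a_0$
$$|Q^n\mathbb P(a=a_0)-1|\le2^{1-n},\qquad\big|Q^n\mathbb E(z1\{a=a_0\})-\rho\,\omega^{\langle a_0,\theta\rangle}\big|\le2^{1-n}.\tag{9}$$

**LEMMA 2.** *There is a randomized map $(a,z)\mapsto(X,Y)\in[0,1]^{d_0+1}\times\{0,1\}$, computable in time polynomial in $N$ without knowledge of $\theta$ or $\rho$, with the following property. The images of $N$ independent $(\theta,\rho)$-equations are within total variation distance $o(1)$ of the Bernoulli model with uniform $F$,*
$$q=1/2,\qquad p=1/2+\rho e^{\varepsilon L_0}\delta_0,$$
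*and a box $R_\theta$ of volume $s$. The bound is uniform in $\theta$ and $\rho$.*

**PROOF.** Let $A=\{1,\dots,\lceil\varepsilon Q\rceil\}\subset\mathbf Z_Q$ and $\mu=\#A/Q\in[\varepsilon,2\varepsilon]$. Write
$$f(\sigma):=1\{\sigma\notin A\}=\sum_{t\in\mathbf Z_Q}\hat f(t)\omega^{t\sigma}.$$
Parseval's identity and the formula for a geometric sum give
$$\hat f(0)=\sum_t|\hat f(t)|^2=1-\mu,\qquad|\hat f(t)|\le\min\Big(\mu,\frac1{2|t|}\Big)\quad(0<|t|<Q/2).\tag{10}$$

*The box.* One coordinate has index 0. Index the other $d_0$ coordinates by triples
$$c=(b,v,y)\in\{1,\dots,h\}\times\mathbf Z_Q^m\times\mathbf Z_Q.$$
Put $\sigma_\theta(c)=\langle G_bv,\theta\rangle+y$ and $w=\exp(-L_0/(\mu d_0))$. Define
$$R_\theta=\{x:\ x_0\le s_0,\ \text{and } x_c\le w\text{ for all }c\text{ with }\sigma_\theta(c)\in A\}.$$
Exactly $\mu d_0$ triples satisfy $\sigma_\theta(c)\in A$, so the volume is $s_0e^{-L_0}=s$.

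A uniform location can be generated as follows. Draw $J$ from the Poisson distribution with mean $L_0/\mu$, and draw independent uniform *marks* $c_i=(b_i,v_i,y_i)$, $i\le J$. Each coordinate $c$ is then unmarked with probability $w$, independently of the others. Draw $X_c$ uniformly from $[0,w]$ if $c$ is unmarked and from $(w,1]$ otherwise. Draw $X_0$ uniformly from $[0,1]$.

With $\Gamma(t)=\prod_{i\le J}\hat f(t_i)$ for $t\in\mathbf Z_Q^J$, we have
$$1_{R_\theta}(X)=1\{X_0\le s_0\}\prod_{i\le J}f(\sigma_\theta(c_i))=1\{X_0\le s_0\}\sum_t\Gamma(t)\,\omega^{\sum_it_i\sigma_\theta(c_i)}.\tag{11}$$

*The omitted terms.* Call $t$ *good* if $\#\{b_i:t_i\ne0\}\ge\varepsilon h$ and $|\Gamma(t)|\ge\tau$. Let $\Delta$ be the part of the last sum in (11) over those $t$ that are not good. Given $J$ and the $(b_i,v_i)$, the variables $\sigma_\theta(c_i)$ are independent and uniform, because the $y_i$ are. Hence
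$$\mathbb E|\Delta|^2=\mathbb E\sum_{t\text{ not good}}|\Gamma(t)|^2.$$
We bound this using $\mathbb Ex^J=\exp(L_0(x-1)/\mu)$.

Fix $S\subset\{1,\dots,h\}$ with $\#S<\varepsilon h$. The terms in which $t_i=0$ whenever $b_i\notin S$ contribute
$$\mathbb E\big((1-\mu)^2+\mu(1-\mu)\#S/h\big)^J\le e^{-(2-\mu-\varepsilon)L_0}\le e^{-(2-3\varepsilon)L_0}.$$
There are at most $2^h\le e^{\varepsilon L_0}$ such sets.

For the terms with $|\Gamma(t)|<\tau$, put $\nu=1/\log(1/\varepsilon)<1/2$. By (10) and $\mu\ge\varepsilon$,
$$\sum_{t\ne0}|\hat f(t)|^{2-\nu}\le2\int_0^\infty\min\Big(\mu,\frac1{2u}\Big)^{2-\nu}du\le3\mu^{1-\nu}\le3e\mu.$$
This bound does not depend on $Q$, which is why condition (3) does not involve $\kappa$. These terms contribute at most
$$\tau^\nu\,\mathbb E(1-\mu+3e\mu)^J\le e^{-10L_0}e^{8L_0}.$$
Altogether,
$$\mathbb E|\Delta|^2\le2e^{-(2-4\varepsilon)L_0}.\tag{12}$$

*The map.* Given $(a,z)$, draw $J$ and the $b_i,y_i$ as above. Draw $t_1,\dots,t_J$ independently with probabilities $|\hat f(\cdot)|^2/(1-\mu)$. If $t$ is not good, draw the $v_i$ uniformly and set $W=0$. If $t$ is good, draw $(v_1,\dots,v_J)$ uniformly from the solutions of
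$$\sum_it_iG_{b_i}v_i=a,\tag{13}$$
using Gaussian elimination, and set
$$W=\tau(1-\mu)^J\,\omega^{\sum_it_iy_i}\,z\big/\overline{\Gamma(t)}.$$
The linear map in (13) is onto by (8), and $|W|\le1$. Generate $X$ from the marks as above, and let $Y=1$ with probability
$$\tfrac12+e^{\varepsilon L_0}\delta_0\tau^{-1}1\{X_0\le s_0\}\operatorname{Re}W.$$
By (7), $e^{\varepsilon L_0}\delta_0/\tau\le(\varepsilon e^\varepsilon)^{L_0}\le1/4$ for large $N$.

*The distribution of the output.* Suppose first that both left sides in (9) vanish. Then $a$ is uniform. A uniform preimage of a uniform vector under a surjective linear map is uniform. So $(v_i)$ is uniform given $J$ and all the $b_i,y_i,t_i$. Thus the marks have the distribution described earlier, and $X$ is exactly uniform.

Given the marks, $t$ has probability $|\Gamma(t)|^2/(1-\mu)^J$. Given the marks and a good $t$, equation (13) determines $a$, and $z$ has conditional mean $\rho\,\omega^{\sum_it_i\langle G_{b_i}v_i,\theta\rangle}$. Therefore
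$$\mathbb E(W\mid\text{marks},X)=\rho\tau\sum_{t\text{ good}}\Gamma(t)\,\omega^{\sum_it_i\sigma_\theta(c_i)}.$$
By (11),
$$\mathbb P(Y=1\mid\text{marks},X)=\tfrac12+\rho e^{\varepsilon L_0}\delta_0\big(1_{R_\theta}(X)-1\{X_0\le s_0\}\operatorname{Re}\Delta\big).$$
Deleting $\Delta$ gives the required Bernoulli model. We have $K(x,y)\le\frac{16}3(x-y)^2$ for $y\in[1/2,3/4]$. By (7) and (12), the Kullback–Leibler divergence for $N$ observations, even with the marks included, is at most
$$\tfrac{16}3Ne^{2\varepsilon L_0}\delta_0^2s_0\,\mathbb E|\Delta|^2\le11e^{-\varepsilon L_0}\to0.$$
Pinsker's inequality completes this case.

In general, the conditional probability of any event for $(X,Y)$ given $(a,z)$ has the form $A_1(a)+\operatorname{Re}(A_2(a)z)$ with $|A_1|,|A_2|\le1$. The errors in (9) therefore add at most $N2^{2-n}=o(1)$ to the total variation distance. $\square$

*Step 3: From a lattice to equations.* Let $\mathcal L^*$ be the dual lattice and put $r_*=\sqrt n\,\lambda_n$. Let $D_r$ be the distribution on $\mathcal L$ with weights proportional to $\exp(-\pi\|\xi\|^2/r^2)$. We use the following published results.

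- **(L1)** $\sum_{u'\in\mathcal L^*\setminus\{0\}}\exp(-\pi r_*^2\|u'\|^2)\le2^{-n}$ [Micciancio and Regev (2007), Lemma 3.3].
- **(L2)** For any lattice one can find, in polynomial time, a basis of vectors of length at most $2^n\lambda_n$ [Lenstra, Lenstra and Lovász (1982)]. One can also find a lattice vector whose distance from a given point is at most $2^{n/2}$ times the minimum [Babai (1986)].
- **(L3)** For $r>2^{2n}\lambda_n$, one can sample $D_r$ in polynomial time with total variation error $2^{-\Omega(n)}$ [Regev (2009), Lemma 3.2].
- **(L4)** For $r\ge\sqrt2r_*$, with probability $1-2^{-\Omega(n)}$, $n^2$ independent samples from $D_r$ span $\mathbf R^n$ and all have length at most $r\sqrt n$ [Regev (2009), Lemma 2.5 and Corollary 3.16].
- **(L5)** Let $\sqrt{2n}/r$ be less than half the length of a shortest nonzero vector in $\mathcal L^*$. Suppose an oracle returns the closest vector of $\mathcal L^*$ for every point within distance $\sqrt{2n}/r$ of $\mathcal L^*$. Then a polynomial-time quantum algorithm samples $D_{r/2}$ with error $2^{-\Omega(n)}$. It applies the oracle once, to a superposition that does not depend on the oracle [Regev (2009), Lemma 3.14 and its proof].

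Let $r\ge2Qr_*$. Call $x$ *admissible* if $\|x-u\|\le\sqrt{2n}/r$ for some $u\in\mathcal L^*$. By (L1), every nonzero $u'\in\mathcal L^*$ satisfies
$$\|u'\|\ge\sqrt{n\log2/\pi}\,/\,r_*>2\sqrt{2n}/r.\tag{14}$$
In particular, $u$ is unique and the length condition in (L5) holds.

Let $\theta$ be the coefficient vector of $u$ in the dual basis, modulo $Q$. Draw $\xi\sim D_r$, let $a$ be its coefficient vector modulo $Q$, and put
$$z=e^{2\pi\mathrm i\langle\xi,x\rangle/Q}=\omega^{\langle a,\theta\rangle}e^{2\pi\mathrm i\langle\xi,x-u\rangle/Q}.$$
For each coset $\xi_0+Q\mathcal L$, Poisson summation gives
$$\sum_{\xi\in\xi_0+Q\mathcal L}e^{-\pi\|\xi\|^2/r^2}e^{2\pi\mathrm i\langle\xi,x-u\rangle/Q}=\frac{r^n}{Q^n\det\mathcal L}\sum_{u'\in\mathcal L^*}\omega^{\langle\xi_0,u'\rangle}e^{-\pi r^2\|u'-(x-u)\|^2/Q^2}.$$
In the last sum, the term $u'=0$ equals
$$\rho:=e^{-\pi r^2\|x-u\|^2/Q^2}\ge e^{-2\pi n/Q^2}\ge e^{-\varepsilon L_0}.$$
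In the other terms $\|u'-(x-u)\|\ge\|u'\|/2$ by (14), so their moduli sum to at most $2^{-n}$ by (L1). Similarly, the normalizing constant of $D_r$ is $(1+\zeta)r^n/\det\mathcal L$ with $0\le\zeta\le2^{-n}$. This proves the second inequality in (9). The same calculation with $x=u$ proves the first. Thus $(a,z)$ is a $(\theta,\rho)$-equation.

*Step 4: Decoding with the test.* Fix $j\le n$ and a candidate $c\in\mathbf Z_Q$ for $\theta_j$. Draw $U$ uniformly from $\mathbf Z_Q$, add $U$ to $a_j$, and multiply $z$ by $\omega^{Uc}$. Since $\mathbb E\omega^{U(c-\theta_j)}=1\{c=\theta_j\}$, the result is a $(\theta,\rho)$-equation if $c=\theta_j$, and a $(\theta,0)$-equation otherwise.

Apply Lemma 2 to $N$ independent pairs of this kind. If $c=\theta_j$, the output is within $o(1)$ of an alternative satisfying (2), since $\rho e^{\varepsilon L_0}\ge1$. Otherwise it is within $o(1)$ of $H_0$. So the test decides whether $c=\theta_j$ correctly with probability at least $0.6$. A majority over $O(n)$ independent repetitions has error at most $2^{-3n}$. Doing this for all $j$ and $c$ recovers $\theta$.

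Let $u_\theta\in\mathcal L^*$ have coefficient vector $\theta\in\{0,\dots,Q-1\}^n$. The point $(x-u_\theta)/Q$ is admissible, with distance $\|x-u\|/Q$ from $(u-u_\theta)/Q\in\mathcal L^*$. After $n$ such rounds the distance has shrunk by the factor $Q^n\ge14^n$. Then (L2) finds the closest vector exactly, and we recover $u$.

We have constructed a decoder that runs in time polynomial in $N$. It is a deterministic function of $x$ and of a string consisting of random bits and at most $N^2$ samples from $D_r$. For each admissible $x$, it errs with probability at most $2^{-2n}$ over this string.

*Step 5: The iteration.* Fix such a string and use the decoder, implemented reversibly, as the oracle in (L5). Consider the total squared amplitude of the admissible points at which the decoder errs. Its expectation over the string is at most $2^{-2n}$, so it is at most $2^{-n}$ except with probability $2^{-n}$. In that case, correcting the decoder at these points changes the quantum state by at most $2^{1-n/2}$ in norm.

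Given such a string, repeated runs therefore produce independent samples, each within $2^{-\Omega(n)}$ of $D_{r/2}$. Thus, whenever $r\ge2Qr_*$, we can turn $N^2$ samples from $D_r$ into $N^2$ samples from $D_{r/2}$, with total error $N^22^{-\Omega(n)}$.

Compute a basis as in (L2), and start with $r$ equal to $2^{3n}$ times the length of its longest vector. Then $2^{3n}\lambda_n\le r\le2^{4n}\lambda_n$, and (L3) supplies the first samples. Perform $4n$ halving steps, retaining all lattice vectors produced. At some stage $Qr_*\le r<2Qr_*$, and all steps leading to that stage are valid. Their total error is $O(nN^2)2^{-\Omega(n)}$, which is $o(1)$ when $n\ge C\log N$ with $C$ large.

By (L4), the samples at that stage include $n$ linearly independent vectors of length at most
$$2Qr_*\sqrt n=2Qn\lambda_n\le n^{3/2}\lambda_n,$$
where we used $Q=O(\sqrt{n/\log N})$. Sort all retained vectors by length and select linearly independent ones greedily. This solves SIVP. The running time is polynomial in $N$, with an exponent that does not depend on $\kappa$. $\square$

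**PROOF OF COROLLARY 1.** Given $n$, apply Theorem 4 with $N=\lceil e^{n/\kappa}\rceil$, which gives time $e^{O(n/\kappa)}$. For part 1, let $\kappa$ be an arbitrarily large constant. For part 2, take $\kappa=c'\log n/\log\log n$. For part 3, take $\kappa=c'\sqrt{n/\log n}$. If $c'>0$ is small enough, the conditions of Theorem 4 hold in each case for all large $n$. $\square$
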